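\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[mathscr]{eucal}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\V}{\mathscr{V}}
\newcommand{\D}{\mathscr{D}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\W}{\mathscr{W}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Means with the Luk\'acs--Olkin--Rubin property on symmetric cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which means can replace the sum in the Luk\'acs--Olkin--Rubin theorem on an irreducible symmetric cone of rank at least two. The mean is assumed to be continuous and equivariant, the densities to be measurable and strictly positive, and the quotients are formed with the square root. The mean is independent of the quotients exactly when a substitution $x\mapsto\det(x)^{q}x^{\pm1}$ turns it into a weighted arithmetic mean whose terms are Wishart variables with a common scale parameter. Among monotone means only the weighted arithmetic and harmonic ones remain, and no extension of the geometric mean is possible.
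\end{abstract}

\maketitle

\section{Introduction and preliminaries}

This paper is concerned with the role of addition in the following theorem of Luk\'acs \cite{Luk55} and in its matrix versions.

\begin{thm}[Luk\'acs]
Let $X$ and $Y$ be independent, positive, non-degenerate random variables. Then $X+Y$ is independent of $X/(X+Y)$ exactly when $X$ and $Y$ follow gamma laws with a common scale parameter.
\end{thm}

Olkin--Rubin \cite{OR62} and Casalis--Letac \cite{CL96} carried this result over to positive definite matrices and to symmetric cones, under an invariance assumption on the law of the quotient. For the quotient $(X+Y)^{-1/2}X(X+Y)^{-1/2}$, invariance was later replaced by the existence of strictly positive densities. These were twice differentiable in Bobecka--Weso{\l}owski \cite{BW02}, continuous in Ko{\l}odziejek \cite{Kol13}, and measurable (for rank greater than two) in Gselmann \cite{Gse13}. Other quotients were treated in Hassairi--Lajmi--Zine \cite{HLZ08} and in Ko{\l}odziejek \cite{Kol16}; the latter paper covers every irreducible symmetric cone.

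In all these works the variables are added. On the half-line, addition is not special. Luk\'acs's theorem, applied to $X^{p}$ and $Y^{p}$, shows that any power mean $V$ of suitable variables $X,Y$ is independent of $X/V$. The same holds for the geometric mean of two independent, identically distributed log-normal variables. These means have well-known matrix versions \cite{KA80,ALM04,LP12}, so it is natural to ask:
\begin{quote}
\emph{Which means on a symmetric cone admit a Luk\'acs--Olkin--Rubin theorem, and which distributions do they characterize?}
\end{quote}

We answer this for every continuous equivariant mean of $k\geq2$ variables on an irreducible symmetric cone of rank at least two. As in \cite{Gse13}, we use the square root quotient and assume only that the densities are measurable and strictly positive. By Theorem \ref{main}, independence forces the mean to be
\[
\varphi^{-1}\big(\theta_1\varphi(x_1)+\dots+\theta_k\varphi(x_k)\big),
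\qquad \varphi(x)=\det(x)^{q}x^{\pm1},
\]
and the variables $\theta_i\varphi(X_i)$ to be Wishart. Thus a single independence condition determines both the operation and the distributions.

On the line there are related results about location and scale families with a one-dimensional sufficient statistic, see Ferguson \cite{Fer62} and Pfanzagl \cite{Pfa72}. Algebraic characterizations of the arithmetic and harmonic means among the Kubo--Ando means were given by Moln\'ar \cite{Mol19}. Letac--Weso{\l}owski \cite{LW11} recovered the Jordan product from regression conditions, with the sum kept fixed.

\subsection{Euclidean Jordan algebras}

Our reference for this subsection is Faraut--Kor\'anyi \cite{FK94}. Throughout, $\E$ is a simple Euclidean Jordan algebra of dimension $n$ and rank $r\geq2$, with unit $e$, inner product $\langle x,y\rangle=\tr(xy)$ and open cone $\V$. We put
\[
\LL(x)y=xy,\qquad \PP(x)=2\LL(x)^2-\LL(x^2),\qquad w(v)=\PP(v^{1/2}).
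\]
For Hermitian matrices $\PP(x)y$ is the matrix product $xyx$. Multiples of $e$ are called \emph{scalar}, and $\E_0=\{\xi\in\E\mid\tr\xi=0\}$.

Let $G$ be the identity component of the group of linear automorphisms of $\V$. Let $K_x$ be the stabilizer of $x\in\V$ in $G$, let $K=K_e$, and let $G_1$ be the subgroup of $G$ preserving $\det$. Lie algebras are denoted by the corresponding Gothic letters. We use the following standard facts.

\begin{enumerate}[(a)]
\item The group $G=\,]0,+\infty[\,\times G_1$ is unimodular and is generated by the maps $\PP(y)$, $y\in\V$. Each $g\in G$ is uniquely of the form $w(v)\kappa$ with $v=ge$ and $\kappa\in K$. The group $K$ is compact and connected, and consists of algebra automorphisms.
\item The group $G_1$ is connected, semisimple and noncompact. It is transitive on each level set of $\det$ in $\V$. We have $\mathfrak g_1=\mathfrak k\oplus\LL(\E_0)$ and $[\LL(\xi),\LL(\eta)]\in\mathfrak k$.
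\item The group $K$ acts irreducibly on $\E_0$, and $\dim\E_0\geq2$. The $K$-invariant polynomials on $\E$ are the symmetric polynomials of the eigenvalues.
\end{enumerate}
By (b) and (c), $K$ fixes only scalar elements and $\mathfrak k$ is a maximal subalgebra of $\mathfrak g_1$. This gives one more fact.
\begin{enumerate}[(a)]
\setcounter{enumi}{3}
\item If $x\in\V$ is not scalar, then $\mathfrak k$ and $\mathfrak k_x$ generate $\mathfrak g_1$, and so $K$ and $K_x$ generate $G_1$.
\end{enumerate}

Densities will be taken with respect to the $G$-invariant measure $\sigma(dx)=\det(x)^{-n/r}dx$. The Haar measure of $G$ is $dg=\sigma(dv)\,d\kappa$, where $d\kappa$ has mass one. For every $x\in\V$ its image under $g\mapsto gx$ is $\sigma$.

For $p>\frac nr-1$ and $b\in\V$, the \emph{Wishart distribution} $\gamma_{p,b}$ is the probability measure proportional to $\det(x)^p\exp(-\langle b,x\rangle)\,\sigma(dx)$. The following result is the case of the square root in \cite[Theorem 4.2]{Kol16}. We shall need it only after the mean has been identified.

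\begin{thm}[Ko{\l}odziejek]\label{kol}
Let $X,Y$ be independent $\V$-valued random variables with strictly positive continuous densities. If $X+Y$ and $\PP((X+Y)^{-1/2})X$ are independent, then $X\sim\gamma_{p,b}$ and $Y\sim\gamma_{p',b}$ for some $b\in\V$ and $p,p'>\frac nr-1$.
\end{thm}

\subsection{Equivariant means}

Fix $k\geq2$, and let $G$ act on $x=(x_1,\dots,x_k)\in\V^k$ componentwise.

\begin{defin}
An \emph{equivariant mean} is a continuous map $m\colon\V^k\to\V$ such that $m(e,\dots,e)=e$ and
\[
m(gx)=g\,m(x)\qquad(g\in G,\ x\in\V^k).
\]
\end{defin}

The first condition is only a normalization, since equivariance makes $m(e,\dots,e)$ scalar. We do not assume symmetry, monotonicity or differentiability.

\begin{ex}\label{exKA}
If $F\colon]0,+\infty[\,\to\,]0,+\infty[$ is continuous and $F(1)=1$, then
\[
m_F(x,y)=\PP(x^{1/2})F\big(\PP(x^{-1/2})y\big)
\]
is an equivariant mean. For operator monotone $F$ these are the Kubo--Ando means \cite{KA80}. Examples in several matrix variables are the geometric mean of \cite{ALM04}, the Karcher mean and the power means of \cite{LP12}.
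\end{ex}

\begin{ex}\label{extw}
Let $\varepsilon\in\{1,-1\}$ and $q\in\R$, with $rq+\varepsilon\neq0$. Then
\begin{equation}\label{phi}
\varphi(x)=\det(x)^q\,x^{\varepsilon}
\end{equation}
is a diffeomorphism of $\V$. From $\det(\PP(y)x)=\det(y)^2\det(x)$ and $(\PP(y)x)^{-1}=\PP(y^{-1})x^{-1}$ we get
\begin{equation}\label{phiw}
\varphi(w(v)x)=w(\varphi(v))\,\varphi(x)\qquad(v,x\in\V).
\end{equation}
Hence, for positive weights $\theta_1,\dots,\theta_k$ with sum one,
\begin{equation}\label{twist}
m(x)=\varphi^{-1}\Big(\sum_{i=1}^k\theta_i\varphi(x_i)\Big)
\end{equation}
is an equivariant mean.
\end{ex}

For an equivariant mean $m$ we put
\[
\D=\{u\in\V^k\mid m(u)=e\},\qquad u(x)=w(m(x))^{-1}x\in\D .
\]
The set $\D$ is $K$-invariant. The map $x\mapsto(m(x),u(x))$ is a homeomorphism of $\V^k$ onto $\V\times\D$, with inverse $(v,u)\mapsto w(v)u$. By (a),
\begin{equation}\label{uequi}
u(\kappa x)=\kappa u(x),\qquad u(gx)\in Ku(x)\qquad(\kappa\in K,\ g\in G).
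\end{equation}
The next lemma takes the place of the usual Jacobian computation.

\begin{lemma}\label{prod}
This homeomorphism carries $\sigma^{\otimes k}$ to $\sigma\otimes\nu$, where $\nu$ is a Radon measure on $\D$ with full support.
\end{lemma}

\begin{proof}
Take $\rho\geq0$ with $\int\rho\,d\sigma=1$, so that $\int_G\rho(g^{-1}v)\,dg=1$ for all $v\in\V$. Let $\nu$ be the image of $d\kappa\otimes\rho(m(x))\sigma^{\otimes k}(dx)$ under $(\kappa,x)\mapsto\kappa u(x)$. This measure is $K$-invariant. For a Borel function $H\geq0$, invariance and unimodularity give
\begin{align*}
\int H\,d\sigma^{\otimes k}
&=\iint H(x)\rho(g^{-1}m(x))\,dg\,\sigma^{\otimes k}(dx)
=\iint H(gx)\,dg\,\rho(m(x))\,\sigma^{\otimes k}(dx)\\
&=\iint H(gu)\,dg\,\nu(du)=\iint H(w(v)u)\,\sigma(dv)\,\nu(du).
\end{align*}
Since $\sigma^{\otimes k}$ is a Radon measure with full support, so is $\nu$.
\end{proof}

\subsection{Prerequisites from measure theory}

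Measurable functions are taken to be Borel, and their invariance under a transformation is understood almost everywhere. We repeatedly use the following consequence of Lusin's theorem, which we call \emph{continuity in measure}: if $a\colon\V\to\R$ is measurable and $(\Phi_t)$ is a smooth family of diffeomorphisms of $\V$, then $t\mapsto a\circ\Phi_t$ is continuous for local convergence in measure.

\begin{lemma}\label{noninv}
Let $a\colon\V\to\R$ be measurable with $\int\exp(a)\,d\sigma<\infty$.
\begin{enumerate}[(i)]
\item The function $x\mapsto a(2x)-a(x)$ is not invariant under $x\mapsto2x$.
\item There is $y\in\V$ such that $a\circ\PP(y)-a$ is not $G_1$-invariant.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Otherwise $a(2^jx)$ is an affine function of $j\in\mathbb Z$, so $\sum_j\exp(a(2^jx))=\infty$ almost everywhere. But the integral of this sum over $\{1\leq\det x<2^r\}$ is $\int\exp(a)\,d\sigma$.

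(ii) Suppose the contrary. We have
\[
a\circ gh-a=(a\circ g-a)\circ h+(a\circ h-a).
\]
Together with (a), this shows that $a\circ g-a$ is $G_1$-invariant for all $g\in G$, and that $g\mapsto a\circ g-a$ is a homomorphism from $G_1$ into an abelian group. It is trivial, since $G_1$ equals its commutator subgroup. So the nonzero finite measure $\exp(a)\sigma$ is $G_1$-invariant. This is impossible, because every compact subset of $\V$ has infinitely many disjoint $G_1$-translates.
\end{proof}

The next lemma goes back to Ragozin \cite{Rag74}. We include its short proof.

\begin{lemma}\label{rag}
Let $z_1,\dots,z_{n-1}\in\V$ be non-scalar, and let $\kappa_1,\dots,\kappa_{n-1}$ be independent and uniformly distributed on $K$. Then the law of
\[
\kappa_1w(z_1)\cdots\kappa_{n-1}w(z_{n-1})e
\]
is absolutely continuous on the level set of $\det$ that carries it.
\end{lemma}

\begin{proof}
We may assume that $\det z_j=1$. The map from $K^{n-1}$ into the level set is analytic, so it suffices to show that its maximal rank is $n-1$. We start from the constant map $e$ and attach the factors on the left one at a time.

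Let the current map $\Phi$ have maximal rank $l<n-1$. It maps a neighbourhood of a point of maximal rank onto an $l$-dimensional submanifold $M$, to which the vector fields of $\mathfrak k$ are tangent. So the fields of $\mathfrak k_z$ are tangent to $w(z)M$. If the next map $\kappa w(z)\Phi$ also had maximal rank $l$, the fields of $\mathfrak k$ would be tangent to $w(z)M$ as well. By (d) the same would hold for all of $\mathfrak g_1$, contrary to (b). Hence the rank increases at each step until it reaches $n-1$.
\end{proof}

\section{The Olkin--Baker equation of a mean}

Let $m$ be an equivariant mean. In this section we study the equation
\begin{equation}\label{OB}
\sum_{i=1}^k a_i(x_i)=a_0(m(x))+d(u(x))\qquad(\text{almost all }x\in\V^k).
\end{equation}
For the arithmetic mean of two variables this is the Olkin--Baker equation of \cite{Kol13,Gse13}. A solution is called \emph{admissible} if $a_0,\dots,a_k\colon\V\to\R$ and $d\colon\D\to\R$ are measurable and each $f_i=\exp(a_i)$, $0\leq i\leq k$, is a probability density.

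In \cite{GMW13,Kol13,Gse13,Kol16} the function $d$ is eliminated by dilating the variables and subtracting, which leads to a Pexider equation. We shall do this with the whole group $G$, after averaging over $K$. The averaging requires local integrability. J\'arai's regularity theorem, which was used in \cite{Gse13}, does not apply here, since $m$ is only continuous and satisfies no rank condition.

\subsection{Measurable solutions}

In this subsection an admissible solution of \eqref{OB} is fixed.

\begin{lemma}\label{allu}
After a change on a $\nu$-null set, $d$ is continuous, and for every $u\in\D$
\begin{equation}\label{OBu}
\sum_{i=1}^ka_i(w(v)u_i)=a_0(v)+d(u)\qquad(\text{almost all }v\in\V).
\end{equation}
Moreover, there is a continuous function $C$ on $\V^k$ such that for every $x\in\V^k$
\begin{equation}\label{OBg}
\Big|\sum_{i=1}^ka_i(gx_i)-a_0(g\,m(x))\Big|\leq C(x)\qquad(\text{almost all }g\in G).
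\end{equation}
\end{lemma}

\begin{proof}
For $z\in\V$ the map $v\mapsto w(v)z$ is a diffeomorphism of $\V$, with inverse
\[
y\longmapsto\Big(\PP(z^{-1/2})\big(\PP(z^{1/2})y\big)^{1/2}\Big)^2 .
\]
So the function $v\mapsto\sum_ia_i(w(v)u_i)-a_0(v)$ depends on $u$ continuously in measure. By Lemma \ref{prod} it is almost everywhere equal to the constant $d(u)$ for $\nu$-almost all $u$, and these $u$ are dense in $\D$. Therefore it is almost everywhere constant for every $u\in\D$, and the constant is continuous in $u$. This proves \eqref{OBu}.

Now apply \eqref{OBu} to $\kappa u(x)$ for each $\kappa\in K$, and write $g\,w(m(x))=w(v)\kappa$. Fubini's theorem gives \eqref{OBg} with $C(x)=\max_{\kappa}|d(\kappa u(x))|$.
\end{proof}

Next we show that $m$ cannot be too degenerate.

\begin{lemma}\label{nondeg}
For $j=1,\dots,k$, the set $\HH_j=\{m(x)\mid x\in\V^k,\ x_j=e\}$ contains a non-scalar element. It also contains a nondegenerate segment of scalar elements that is the image under $m$ of a compact subset of $\{x_j=e\}$.
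\end{lemma}

\begin{proof}
Fix $i\in\{1,\dots,k\}$ with $i\neq j$. Let $x(z)\in\V^k$ have $z$ in the $i$th place and $e$ elsewhere.

For $s>0$ the element $m(x(se))$ is fixed by $K$, so it is scalar. If $m(x(2e))=e$, then \eqref{OBu} for $x(2e)$ and for $x(e)$ shows that $a_i(2v)-a_i(v)$ is almost everywhere constant. This contradicts Lemma \ref{noninv}(i). So $\{m(x(se))\mid1\leq s\leq2\}$ is a segment as required.

Suppose that all elements of $\HH_j$ are scalar. Given $z\in\V$, there is then $t>0$ with $u=t\,x(z)\in\D$. For $\kappa\in K$, the points $u$ and $\kappa u$ differ only in the $i$th place. Subtract the two equations \eqref{OBu} and write $v$ for $tv$. It follows that, for every $z$ and $\kappa$,
\[
a_i(w(v)\kappa z)-a_i(w(v)z)
\]
is almost everywhere constant in $v$. By Fubini's theorem, $a_i\circ w(v)-a_i\circ w(v')$ is invariant under $\kappa$ for almost all $(v,v',\kappa)$. By continuity in measure this holds for all $(v,v',\kappa)$.

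Thus $F_y=a_i\circ\PP(y)-a_i$ is $K$-invariant for every $y\in\V$. Since $F_y=-F_{y^{-1}}\circ\PP(y)$, it is also invariant under $\PP(y)^{-1}K\PP(y)=K_{y^{-2}}$. By (d), $F_y$ is $G_1$-invariant for non-scalar $y$, and by continuity in measure for all $y$. This contradicts Lemma \ref{noninv}(ii).
\end{proof}

The positive parts $a_i^+\leq f_i$ are integrable, so large negative values in \eqref{OBg} can rarely be cancelled. This is the basis of the next proof.

\begin{lemma}\label{locint}
The functions $a_0,\dots,a_k$ are locally integrable.
\end{lemma}

\begin{proof}
Only the negative parts $a_i^-=\max(-a_i,0)$ need attention. If $x_j=e$, then \eqref{OBg} gives, for almost all $g$,
\begin{equation}\label{neg1}
a_j^-(ge)\leq a_0^-(g\,m(x))+C(x)+\sum_{i=1}^kf_i(gx_i).
\end{equation}
The choice $x=(e,\dots,e)$ shows that it suffices to treat $a_0^-$. The same choice in \eqref{OBg} gives $a_0^-\leq\sum_{j=1}^ka_j^-+C(e,\dots,e)$ almost everywhere. So for any $y_j\in\HH_j$ we have, for almost all $g$,
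\begin{equation}\label{neg2}
a_0^-(ge)\leq\sum_{j=1}^ka_0^-(gy_j)+C_0+R_0(g),
\qquad R_0\geq0,\quad\int_GR_0\,dg\leq k^2 .
\end{equation}
By Lemma \ref{nondeg}, choose non-scalar $z_j\in\HH_j$ and segments $I_je\subset\HH_j$. One constant $C_0$ then serves for all choices $y_j\in I_je\cup\{z_j\}$.

Let $\omega=(s_1,\dots,s_k,\kappa_1,\dots,\kappa_{n-1})$ be uniformly distributed on $I_1\times\dots\times I_k\times K^{n-1}$. For fixed $\omega$, first use \eqref{neg2} with $y_j=s_je$. Then perform $n-1$ further steps. In step $l$, estimate each term $a_0^-(ghe)$ obtained so far by \eqref{neg2}, with $gh\kappa_l$ in place of $g$ and with $y_j=z_j=w(z_j)e$. We arrive at the sum
\[
S(g,\omega)=\sum_{J}a_0^-(gY_J(\omega)),\qquad
Y_J=s_{j_0}\,\kappa_1w(z_{j_1})\cdots\kappa_{n-1}w(z_{j_{n-1}})e,
\]
where $J=(j_0,\dots,j_{n-1})$ runs over $\{1,\dots,k\}^n$. The accumulated error is a sum of a fixed number of right translates of functions $C_0+R_0$. Hence $R(g,\omega)=(a_0^-(ge)-S(g,\omega))^+$ satisfies
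\begin{equation}\label{neg3}
\sup_\omega\int_BR(g,\omega)\,dg<\infty\qquad\text{for every compact }B\subset G.
\end{equation}

Fix such a set $B$. By Lemma \ref{rag} and the independence of the factor $s_{j_0}$, each $Y_J$ has an absolutely continuous law on $\V$. The points $gY_J$, $g\in B$, all lie in one compact set $B'\subset\V$. The $\sigma$-measure of $g^{-1}\{y\in B'\mid a_0^-(y)>t\}$ does not depend on $g$ and tends to zero as $t\to\infty$. So there is $t_0$ such that, for every $g\in B$, the event $S(g,\omega)\leq t_0$ has probability at least $\frac12$. It follows that
\[
a_0^-(ge)\leq t_0+2\int R(g,\omega)\,d\omega\qquad(g\in B).
\]
By \eqref{neg3} the right-hand side is integrable over $B$.
\end{proof}

Let $\W$ be the space of all tuples $\alpha=(\alpha_0,\dots,\alpha_k)$ of smooth real functions on $\V$ that satisfy the \emph{Pexider equation} of $m$,
\begin{equation}\label{Pex}
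\alpha_0(m(x))=\sum_{i=1}^k\alpha_i(x_i)\qquad(x\in\V^k).
\end{equation}
This space is invariant under composition with elements of $G$. We write $D$ for the derivative.

\begin{lemma}\label{span}
For every $i=0,\dots,k$ and $v\in\V$, the linear forms $D\alpha_i(v)$, $\alpha\in\W$, fill the dual space $\E^*$.
\end{lemma}

\begin{proof}
By Lemma \ref{locint} the functions $\bar a_i(v)=\int_Ka_i(\kappa v)\,d\kappa$ are locally integrable. Jensen's inequality gives $\int\exp(\bar a_i)\,d\sigma\leq1$. Replace $x$ by $\kappa x$ in \eqref{OB} and integrate over $K$. By \eqref{uequi},
\[
\sum_{i=1}^k\bar a_i(x_i)=\bar a_0(m(x))+\int_Kd(\kappa u(x))\,d\kappa
\]
almost everywhere, and the last term is a $G$-invariant function of $x$. So for each $g\in G$ the functions $\delta_i=\bar a_i\circ g-\bar a_i$ satisfy \eqref{Pex} almost everywhere.

For $\rho\in C_c^\infty(G)$ the functions $v\mapsto\int_G\rho(h)\delta_i(hv)\,dh$ are smooth. They satisfy \eqref{Pex} almost everywhere, hence everywhere. Thus $(\delta_0,\dots,\delta_k)$ is a limit in $L^1_{\mathrm{loc}}$ of elements of $\W$.

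By the $G$-invariance of $\W$ we may take $v=e$. The common kernel of the forms $D\alpha_i(e)$, $\alpha\in\W$, is $K$-invariant. If it is nonzero, it contains $e$ or $\E_0$, by (c). Apply this to all the tuples $\alpha\circ h$, $h\in G$. In the first case every $\alpha_i$ is constant on rays, and in the second it is constant on the level sets of $\det$. In the limit, the functions $\bar a_i\circ g-\bar a_i$ are all dilation invariant, or all $G_1$-invariant. Both possibilities contradict Lemma \ref{noninv}.
\end{proof}

\subsection{Regular solutions}

The smooth solutions of \eqref{Pex} will produce a representation of $G$ on $\E$, which the following lemma identifies. Computations of this kind are familiar from the theory of invariant flat connections, see Shima \cite{Shi07}. Let $\iota$ be the linear map that fixes $e$ and is minus the identity on $\E_0$.

\begin{lemma}\label{alg}
Let $\pi$ be a smooth representation of $G_1$ on $\E$ with $\pi(\kappa)=\kappa$ for $\kappa\in K$. For $\xi\in\E_0$ let $M(\xi)$ be the image of $\LL(\xi)$ in the derived representation, and suppose that $M(\xi)e=\xi$. Then either $\pi(g)e=ge$ for all $g\in G_1$, or $\pi(g)e=\iota\big((ge)^{-1}\big)$ for all $g\in G_1$.
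\end{lemma}

\begin{proof}
Let $\xi,\eta,\zeta\in\E_0$. Since $[\LL(\xi),\LL(\eta)]\in\mathfrak k$, we have
\begin{equation}\label{comm}
[M(\xi),M(\eta)]=[\LL(\xi),\LL(\eta)].
\end{equation}
Applying this to $e$ gives $M(\xi)\eta=M(\eta)\xi$.

By Weyl's unitary trick there is a $K$-invariant inner product on $\E$ for which all $M(\xi)$ are self-adjoint. By (c), it makes $e$ orthogonal to $\E_0$ and is a multiple of $\langle\cdot,\cdot\rangle$ on $\E_0$. So $\tr(M(\xi)\eta)$ and $\langle M(\xi)\eta,\zeta\rangle$ are symmetric $K$-invariant multilinear forms on $\E_0$. Again by (c), they are multiples of the polarizations of $\tr\xi^2$ and $\tr\xi^3$. Writing $\xi\times\eta$ for the $\E_0$-component of $\xi\eta$, we get
\[
M(\xi)\eta=\frac{\mu}{r}\langle\xi,\eta\rangle e+\tau\,\xi\times\eta
\]
with real constants $\mu,\tau$. The operator $\LL(\xi)$ corresponds to $\mu=\tau=1$.

Applying \eqref{comm} to $\zeta$ now gives $(\mu-1)R_1+(\tau^2-1)R_2=0$, where
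\[
R_1=\tfrac1r\big(\langle\eta,\zeta\rangle\xi-\langle\xi,\zeta\rangle\eta\big),\qquad
R_2=\xi\times(\eta\times\zeta)-\eta\times(\xi\times\zeta),
\]
and $R_1+R_2=[\LL(\xi),\LL(\eta)]\zeta$.

If $r=2$, the product $\times$ vanishes. So $\mu=1$, and we may take $\tau=1$. If $r\geq3$, choose linearly independent $\xi,\eta$ in the span of one Jordan frame, and $\zeta=\eta$. Then $R_1+R_2=0$ and $R_1\neq0$, so $\mu=\tau^2$. Since $\E$ is not associative, $R_1+R_2$ does not vanish identically. Hence $\mu=\tau^2=1$.

Thus $M(\xi)=\LL(\xi)$ if $\tau=1$, and $M(\xi)=-\iota\LL(\xi)\iota$ if $\tau=-1$. For $g\in G_1$ write $ge=\exp\xi$ with $\xi\in\E_0$. Then $g\in\exp(\LL(\xi))K$, so $\pi(g)e=\exp(M(\xi))e$. This is $\exp\xi$ in the first case and $\iota(\exp(-\xi))$ in the second.
\end{proof}

\begin{thm}\label{class}
Let $m$ be an equivariant mean for which \eqref{OB} has an admissible solution. Then $m$ is one of the means of Example \ref{extw}.
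\end{thm}

\begin{proof}
\emph{Step 1. The space $\W$ is finite-dimensional.}
By Lemma \ref{span}, near any point of $\V$ there is a chart whose coordinates are components $\alpha_0$ of elements of $\W$. Since $m$ is continuous, \eqref{Pex} shows that $m$ is smooth.

Put $T_i(v)=\partial_im(v,\dots,v)$. Differentiating \eqref{Pex} gives
\begin{equation}\label{first}
D\alpha_i(v)=D\alpha_0(v)\,T_i(v)\qquad(i=1,\dots,k).
\end{equation}
By Lemma \ref{span}, each $T_i(v)$ is therefore invertible. Differentiating \eqref{Pex} in both $x_1$ and $x_2$ gives
\[
D^2\alpha_0(v)\big(T_1(v)\xi,T_2(v)\eta\big)
=-D\alpha_0(v)\,\partial_1\partial_2m(v,\dots,v)(\xi,\eta).
\]
So along every segment in $\V$, the derivative $D\alpha_0$ satisfies a homogeneous linear differential equation. If $D\alpha_0(e)=0$, then $\alpha_0$ is constant, and by \eqref{first} so are all $\alpha_i$. Consequently $\alpha\mapsto D\alpha_0(e)$ is an isomorphism onto $\E^*$ from the subspace $\W_0\subset\W$ of tuples that vanish at $e$.

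\emph{Step 2. A representation of $G$.}
By Step 1 there are smooth maps $A_0,\dots,A_k\colon\V\to\E$ such that $\W_0=\{(\ell\circ A_0,\dots,\ell\circ A_k)\mid\ell\in\E^*\}$ and
\[
A_i(e)=0,\qquad DA_0(e)=\mathrm{id},\qquad A_0(m(x))=\sum_{i=1}^kA_i(x_i).
\]
By \eqref{first}, every $DA_i(e)$ is invertible. For $g\in G$ and $\ell\in\E^*$, the functions $v\mapsto\ell(A_i(gv)-A_i(ge))$ form an element of $\W_0$. Comparing derivatives at $e$, we obtain
\begin{equation}\label{aff}
A_i(gv)=\pi(g)A_i(v)+A_i(ge),\qquad\text{where }\pi(g)=DA_0(ge)\,g .
\end{equation}
Differentiating \eqref{aff} for $i=0$ at $v=he$ gives $\pi(gh)=\pi(g)\pi(h)$. So $\pi$ is a smooth representation of $G$, and clearly $\pi(\kappa)=\kappa$ for $\kappa\in K$.

\emph{Step 3. Removing the translations.}
For each $i$, the maps $y\mapsto\pi(g)y+A_i(ge)$ define an affine action of $G$ on $\E$. By complete reducibility, the connected semisimple group $G_1$ has a fixed point in this action. That point is fixed by $K$, so it equals $-\beta_ie$ for some $\beta_i\in\R$. Thus
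\[
A_i(ge)=\beta_i\big(\pi(g)e-e\big)\qquad(g\in G_1).
\]
Since $DA_i(e)$ is invertible, $\beta_i\neq0$ and $\pi(G_1)$ does not fix $e$. Hence $\pi(G_1)$ fixes no nonzero vector.

Put $B_i=A_i+\beta_ie$. Then $B_i(gv)=\pi(g)B_i(v)$ for $g\in G_1$. For $s>0$, the vectors
\[
B_i(sv)-\pi(s\,\mathrm{id})B_i(v)\qquad\text{and}\qquad B_0(m(x))-\sum_{i=1}^kB_i(x_i)
\]
do not depend on $v$ and $x$. They are therefore fixed by $\pi(G_1)$, so they vanish. It follows that $B_i=\beta_i\Gamma$, where $\Gamma(ge)=\pi(g)e$ for $g\in G$, and that
\begin{equation}\label{Gam}
\Gamma(m(x))=\sum_{i=1}^k\theta_i\Gamma(x_i),\qquad\theta_i=\beta_i/\beta_0\neq0 .
\end{equation}

\emph{Step 4. Identification of $\Gamma$.}
The vector $\pi(s\,\mathrm{id})e$ is fixed by $K$, so it equals $s^\lambda e$ for some real $\lambda$. Hence $\Gamma(sv)=s^\lambda\Gamma(v)$. Since $D\Gamma(e)=\beta_0^{-1}\mathrm{id}$, we have $\lambda=1/\beta_0\neq0$.

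Let $Q$ be the linear map that fixes $e$ and multiplies $\E_0$ by $\beta_0$. It commutes with $K$, and $Q\pi Q^{-1}$ satisfies the assumptions of Lemma \ref{alg}. So on $\{\det v=1\}$ either $Q\Gamma(v)=v$ or $\iota Q\Gamma(v)=v^{-1}$. Put $\varepsilon=1$ or $\varepsilon=-1$ accordingly, and $q=(\lambda-\varepsilon)/r$. By homogeneity, $Q\Gamma$, respectively $\iota Q\Gamma$, is the map $\varphi$ of \eqref{phi}, and $rq+\varepsilon=\lambda\neq0$.

Now \eqref{Gam} reads $\varphi(m(x))=\sum_i\theta_i\varphi(x_i)$. At $x=(e,\dots,e)$ this gives $\sum_i\theta_i=1$. Finally, $\sum_i\theta_iy_i\in\V$ for all $y_1,\dots,y_k\in\V$, so the nonzero numbers $\theta_i$ are positive.
\end{proof}

\section{The main result}

We can now answer the question of the introduction.

\begin{thm}\label{main}
Let $\V$ be an irreducible symmetric cone of dimension $n$ and rank $r\geq2$, let $k\geq2$, and let $m\colon\V^k\to\V$ be a continuous equivariant mean. Let $X_1,\dots,X_k$ be independent $\V$-valued random variables with strictly positive measurable densities, and put
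\[
V=m(X_1,\dots,X_k),\qquad U=\big(\PP(V^{-1/2})X_1,\dots,\PP(V^{-1/2})X_k\big).
\]
Then $U$ and $V$ are independent if and only if there exist $\varepsilon\in\{1,-1\}$, a real number $q\neq-\varepsilon/r$, positive weights $\theta_i$ with sum one, $b\in\V$ and $p_i>\frac nr-1$ such that, with $\varphi(x)=\det(x)^qx^\varepsilon$,
\[
m(x)=\varphi^{-1}\Big(\sum_{i=1}^k\theta_i\varphi(x_i)\Big)\quad(x\in\V^k)
\qquad\text{and}\qquad
\theta_i\varphi(X_i)\sim\gamma_{p_i,b}\quad(i=1,\dots,k).
\]
\end{thm}

\begin{proof}
Let $f_i$ be the density of $X_i$. By Lemma \ref{prod}, the density of $(V,U)$ with respect to $\sigma\otimes\nu$ is
\begin{equation}\label{joint}
\prod_{i=1}^kf_i(w(v)u_i).
\end{equation}
If $U$ and $V$ are independent, this is almost everywhere the product of the marginal densities. Taking logarithms gives an admissible solution of \eqref{OB}, so $m$ has the stated form by Theorem \ref{class}.

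In both directions we may thus assume that $m$ is given by \eqref{twist}. Put $Y_i=\theta_i\varphi(X_i)$ and $S=Y_1+\dots+Y_k$. The $Y_i$ are independent and have strictly positive densities. By \eqref{phiw},
\[
S=\varphi(V),\qquad\PP(S^{-1/2})Y_i=\theta_i\varphi(U_i).
\]
So $U$ and $V$ are independent exactly when $S$ is independent of $(\PP(S^{-1/2})Y_i)_{i=1}^k$.

Suppose that $Y_i\sim\gamma_{p_i,b}$. For the $Y_i$ and their arithmetic mean $S/k$, the density \eqref{joint} is proportional to
\[
\det(v)^{p_1+\dots+p_k}\exp(-k\langle b,v\rangle)\prod_{i=1}^k\det(u_i)^{p_i}.
\]
This proves the independence.

Conversely, assume the independence and fix $i$. The variables $Y_i$ and $S-Y_i$ are independent and have strictly positive densities. Their arithmetic mean is independent of their two quotients. So their log-densities $a_1,a_2$ belong to an admissible solution of
\[
a_1(x)+a_2(y)=a_0\Big(\frac{x+y}2\Big)+d(u(x,y)).
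\]
By Lemmas \ref{allu} and \ref{locint}, $d$ is continuous and $a_0,a_1,a_2$ are locally integrable. Integrating against a test function in $y$ of integral one shows that $a_1$ is almost everywhere equal to a continuous function. The same holds for $a_2$. Theorem \ref{kol} now gives $Y_i\sim\gamma_{p_i,b_i}$ and $S-Y_i\sim\gamma_{p_i',b_i}$. Then $S\sim\gamma_{p_i+p_i',b_i}$, so $b_i$ does not depend on $i$.
\end{proof}

Call $m$ \emph{monotone} if it is nondecreasing in each variable for the order defined by $\overline{\V}$. Say that $m$ \emph{acts coordinatewise} if, on elements with a common Jordan frame, it is computed by applying a function of $k$ positive numbers to each coordinate separately. All the means of Example \ref{exKA} act coordinatewise.

\begin{cor}\label{mono}
In the setting of Theorem \ref{main}, assume that $m$ is monotone or acts coordinatewise. Then $U$ and $V$ are independent if and only if, for some $\theta_i$, $p_i$ and $b$ as there, one of the following holds:
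\begin{enumerate}[(i)]
\item $m(x)=\sum_i\theta_ix_i$ and $\theta_iX_i\sim\gamma_{p_i,b}$ for all $i$;
\item $m(x)=\big(\sum_i\theta_ix_i^{-1}\big)^{-1}$ and $\theta_iX_i^{-1}\sim\gamma_{p_i,b}$ for all $i$.
\end{enumerate}
\end{cor}

\begin{proof}
We have to show that one can take $q=0$ in Theorem \ref{main}. Restrict $m$ to elements with a fixed Jordan frame. Denote the coordinates of $x_i$, of $m(x)$ and of $\sum_i\theta_i\varphi(x_i)$ by $x_{il}$, $m_l$ and $S_l$, where $1\leq l\leq r$. With $\lambda=rq+\varepsilon$ we have
\[
\varepsilon\ln m_2=\ln S_2-\frac q\lambda\sum_{l=1}^r\ln S_l .
\]
Put $t_l=\theta_1\varphi(x_1)_l/S_l$. As $x$ varies, $t=(t_1,\dots,t_r)$ runs over the whole cube $]0,1[^r$, and
\[
\frac{\partial\ln m_2}{\partial\ln x_{11}}
=\frac{\varepsilon q}{\lambda}\Big(\lambda t_2-\varepsilon t_1-q\sum_{l=1}^rt_l\Big).
\]
Under either assumption this linear function of $t$ is nonnegative on the cube. It vanishes at the centre, so it vanishes identically.

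If $q\neq0$, the coefficient of $t_1$ gives $q=-\varepsilon$. Moreover $r=2$, since otherwise the coefficient of $t_3$ would be nonzero. In rank two, $\iota$ is an algebra automorphism and $x^{-1}=\iota(x)/\det(x)$. Thus $\varphi(x)=\iota(x^{-\varepsilon})$. Since $\iota$ carries $\gamma_{p,b}$ to $\gamma_{p,\iota(b)}$, we may replace $(\varepsilon,q)$ by $(-\varepsilon,0)$.
\end{proof}

\begin{rem}
For the mean $m_F$ of Example \ref{exKA}, the relation $m_F(U_1,U_2)=e$ reads $F(\PP(U_1^{-1/2})U_2)=U_1^{-1}$. If $F$ is strictly increasing, $U_1$ therefore determines $U_2$. Corollary \ref{mono} then holds with the single quotient $\PP(V^{-1/2})X_1$ in place of $U$, as in the classical theorem. This covers every Kubo--Ando mean with nonconstant $F$.
\end{rem}

\begin{rem}
On scalar arguments, \eqref{twist} is the weighted power mean with exponent $\lambda=rq+\varepsilon\neq0$. So every power mean with nonzero exponent has an extension to $\V$ with the Luk\'acs--Olkin--Rubin property. By Corollary \ref{mono}, for $\lambda\neq\pm1$ no such extension is monotone. The geometric mean has no such extension at all: if a continuous equivariant mean reduces to a weighted geometric mean on scalars, then $U$ and $V$ are dependent for every choice of strictly positive densities. In particular, this holds for the Karcher mean and for the mean of \cite{ALM04}.
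\end{rem}

\end{document}
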